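\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\im}{\mathrm{i}}

\title{Non-parametric logistic model with case-control data:\\ when is external information needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-control data determine the log-odds function of a logistic model up to an additive constant, and external data are normally used to recover that constant. We ask when they are needed. The covariate density on $[0,1]^p$ is unknown and is only assumed to be bounded above and below. The log-odds function is a smooth trend plus a stationary Gaussian field of smoothness $\beta$, with the trend and the covariance unknown. We prove that the marginal case proportion can be estimated consistently from the case-control sample alone if and only if $p\geqslant 2\beta$. For $p>2\beta$ the minimax rate is $n^{-(p-2\beta)/(2p+4\beta)}$, and a local U-statistic attains it without knowing $\beta$. For all $p\neq2\beta$ we also find the minimax rates with an external sample of any size. When $p\geqslant4\beta$, the whole log-odds function is estimated at the optimal non-parametric rate with no external information. For infinitely wide random ReLU networks with Fourier inputs, the two thresholds are $p=3$ and $p=6$ at every depth.
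\end{abstract}

\noindent{\em MSC:} 62D05 \ 62G20 \ 62J12\\
\noindent{\em Some key words}: Case-control sampling; Data integration; Gaussian random field; Identifiability; Minimax rate.

\section{Introduction}\label{intro}

Many studies aim to learn the probability of a binary event $Y$ from a $p$-dimensional covariate vector $X$. Writing $\psi(x)=e^x/(1+e^x)$, the non-parametric logistic model is
\begin{equation}\label{model}
\Pb(Y=1\mid X)=\psi(g(X)),
\end{equation}
where the log-odds function $g$ is unknown. A case-control study samples the cases ($Y=1$) and the controls ($Y=0$) separately. Such a sample determines all odds ratios. In general it does not determine the level of $g$ or the marginal case proportion $P_1=\Pb(Y=1)$ \cite{farewell,prentice}, so it gives no absolute risks.

A series of recent papers supplies the missing constant from outside the study. For the linear logistic model, \cite{tang} combined several case-control studies, \cite{quan} added an unlabeled covariate sample, and \cite{shiliu} used summaries of such a sample. For model (\ref{model}), \cite{wang} used unlabeled records together with a sieve estimator. Shi, Zheng and Yu \cite{shi}, whose paper is our starting point, observed that one external covariate mean can be enough. They combined it with a deep network and reported the classical rate $n^{-\beta/(2\beta+p)}$ of \cite{stone} for $\beta$-smooth $g$. Another route is to impose structure on the covariate distribution, such as independence between genes and environment \cite{chatterjee}.

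This work rests on the premise that, with an unstructured covariate distribution, the case-control sample says nothing about $P_1$. The premise is correct in the worst case over $g$. We show that it fails for a typical $g$ once the dimension is large relative to the smoothness. Here typical means drawn from a Gaussian field, as in Gaussian process classification and in the theory of wide networks. The covariate density remains arbitrary within fixed bounds. Our main result is that, for estimating $P_1$, a sample of $n$ cases and $n$ controls is worth
\[
n^{(p-2\beta)/(p+2\beta)}
\]
external records when $p>2\beta$, and a bounded number of them when $p<2\beta$. Three regimes follow. External information is necessary for consistency if $p<2\beta$. It is unnecessary but can improve the rate for $g$ if $2\beta\leqslant p<4\beta$. It cannot improve that rate at all if $p\geqslant4\beta$.

The reason is that mixing cases and controls in the wrong proportion prints the fine structure of $g$ onto the covariate density. The true density does not carry that pattern. The principle that an input distribution should be unrelated to the response mechanism is used in causal discovery \cite{janzing}. The use of fine scales comes from work on spatial confounding \cite{paciorek,guan}. The closest result is that of Datta and Stein \cite{datta}. In a linear regression between two Gaussian fields, they showed by local differencing that the slope is consistently estimable when the regressor is less than $p/2$ degrees smoother than the confounder, and that this is sharp apart from the boundary. Our threshold $p=2\beta$ is the analogue of theirs for a confounder with no smoothness.

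Several new difficulties arise here. Neither function is observed, the relation between them is non-linear, and the sampling locations depend on the Gaussian field. We also want exact rates. For the upper bound we construct a determinant statistic that removes local polynomials exactly, however rough the covariate density is. For the lower bound we integrate by parts twice, first in a multiscale prior on the covariate density and then in each frequency band of the field. We know of no earlier result giving these thresholds or rates for case-control data.

Section \ref{method} explains the source of identification and defines the estimators. Section \ref{theory} states the upper and lower bounds. Section \ref{examples} applies them to Mat\'ern fields and deep networks, and Section \ref{conclu} discusses limitations. The proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Model specification and identifiability}

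Let $X$ have density $f$ on $\X=[0,1]^p$. Put $r=\psi(g)$, $P_1=\int fr$, $P_0=1-P_1$ and $\gamma=\log(P_0/P_1)$. The case and control densities are
\[
f_1=fr/P_1,\qquad f_0=f(1-r)/P_0,
\]
so that $\log(f_1/f_0)=\gamma+g$. We observe $n$ independent draws from each. All our results extend to two sample sizes of the same order, by discarding records in the upper bounds and adding records in the lower bounds. There may also be an independent external sample of size $n_e\geqslant0$ from $f$.

For $t\in[0,1]$, let $f_t=tf_1+(1-t)f_0$. Direct calculation gives
\begin{equation}\label{tilt}
f_1-f_0=\frac{f\,(r-P_1)}{P_0P_1},\qquad f_t=f\,\{1+\tau(r-P_1)\},\qquad \tau=\frac{t-P_1}{P_0P_1}.
\end{equation}
For every $t\in(0,1)$, the pair $(f_t,\ g+\gamma+\psi^{-1}(t))$ produces the same $f_0$ and $f_1$ as $(f,g)$. This is the classical non-identifiability. However, (\ref{tilt}) shows that every false candidate $f_t$ contains a multiple of $r$. We treat $f$ as fixed and $g$ as random, and look for the value of $t$ at which $f_t$ is uncorrelated with the local fluctuations of $r$. The targets are the realized $g$ and $P_1$.

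\subsection{Functional approximation}\label{approx}

Toss $n$ fair coins $y_1,\ldots,y_n$, and let $x_i$ be the next unused record from group $y_i$. Given $g$, the pairs $(x_i,y_i)$ are i.i.d.\ with density $f_y(x)/2$, and their regression function is $\eta=\psi(\gamma+g)$. We call them the balanced sample.

For $\delta\in\{1,1/2,1/4,\ldots\}$, divide $\X$ into cells $u+\delta\X$. Take $\delta$ of order $\delta_n=n^{-1/(2\beta+p)}$ and an integer $\ell>\beta$. On each cell, fit a polynomial of degree less than $\ell$ to the balanced sample by least squares. Truncate the fit to $[1/n,1-1/n]$, apply $\psi^{-1}$, and call the result $\widetilde g_n$. This estimates $\gamma+g$. Any other estimator of $\gamma+g$, such as a multi-layer perceptron, can be used in the last step below, at the cost of its own error.

\subsection{Model estimation}\label{est}

The procedure has two steps. The first estimates $P_1$ and the second corrects the level of $\widetilde g_n$.

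The idea of the first step is visible with three nearby points. By (\ref{tilt}),
\[
f_t(x_0)\{f_1(x_2)f_0(x_1)-f_1(x_1)f_0(x_2)\}
=\frac{f(x_0)f(x_1)f(x_2)}{P_0P_1}\{1+\tau(r(x_0)-P_1)\}\{r(x_2)-r(x_1)\}.
\]
The left side can be estimated from triples of records. On the right, the unknown $f$ is only a non-negative weight. When $t=P_1$, the increments of $r$ average out over many locations. When $t\neq P_1$ and $x_0$ is near $x_2$, a covariance remains. To reach the optimal rate we replace the increment by a higher-order difference.

Fix integers $\ell$ and $J$. Let $m(z)$ be the vector of the $N$ monomials of degree less than $\ell$, and put $q=N+2$. For $z=(z_0,\ldots,z_{q-1})\in\X^q$, define $\lambda_0=0$ and $\lambda_1(z),\ldots,\lambda_{q-1}(z)$ by the identity
\[
\det\big[\,m(z_k)^\top,\ v_k\,\big]_{k=1}^{q-1}=\sum_{k}\lambda_k(z)v_k,\qquad v\in\mathbb R^{q-1}.
\]
These coefficients are bounded and do not depend on $z_0$. They satisfy
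\begin{equation}\label{annih}
\sum_k\lambda_k(z)\,m(z_k)=0,\qquad\text{in particular}\quad \sum_k\lambda_k(z)=0.
\end{equation}
Divide $\X$ into $J^p$ equal subcubes, and let $\mathcal A$ be the finite family of products of $q$ subcubes. Let $w_t(y)=2\{ty+(1-t)(1-y)\}$, the inverse probability weight that would be correct if $P_1$ were $t$.

For $A\in\mathcal A$, we define a kernel of $q$ records. It is zero unless they all lie in one cell. If they do, write $x_i=u+\delta z_i$ and give it the value
\begin{equation}\label{kernel}
\delta^{-p(q-1)}\,I(z\in A)\sum_k\lambda_k(z)(4y_k-2)\prod_{i\neq k}w_t(y_i).
\end{equation}
Let $U_{A,\delta}(t)$ be the average of the kernel over all ordered $q$-tuples of distinct records in the balanced sample. Localized U-statistics are familiar in functional estimation \cite{robins}; this one needs no estimate of the design density.

Let $\hat\delta$ be the smallest dyadic $\delta\geqslant n^{-1/p}$ such that
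\begin{equation}\label{select}
n\delta^p\max_{A\in\mathcal A}|U_{A,\delta}(1)-U_{A,\delta}(0)|\geqslant1,
\end{equation}
with $\hat\delta=1$ if there is none. Our main estimator is
\[
\hat P_1=\mathop{\arg\min}_{0\leqslant t\leqslant1}\ \max_{A\in\mathcal A}|U_{A,\hat\delta}(t)|.
\]

We also use the ratio estimator $(\tilde\mu-\hat\mu_0)/(\hat\mu_1-\hat\mu_0)$ of \cite{shi}. Here $\hat\mu_1$, $\hat\mu_0$ and $\tilde\mu$ are the means of a function $h$ among the cases, the controls and the external records. Let $\hat P_1^{e}$ be this estimator with $h$ equal to the first coordinate, truncated to $[1/(n_e+2),1-1/(n_e+2)]$. Thus $\hat P_1^e=1/2$ when $n_e=0$.

On the boundary $p=2\beta$ we use the same ratio without external data, by learning an $h$ whose population mean is negligible. Let $\varphi\not\equiv0$ be smooth, even and supported in $\{|x|\leqslant1/4\}$, with Fourier transform $\widehat\varphi\geqslant0$ and $\widehat\varphi(\omega)=O(|\omega|^{p+1})$ at zero. To obtain one, apply a high power of the Laplacian to a narrow even bump and convolve the result with itself. Put
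\[
\varphi_L(x)=\sum_{j=1}^L2^{2jp}\varphi(2^jx),\qquad L=\lfloor(\log_2n)/(8p)\rfloor .
\]
Compute $\widetilde g_n$ from half of each group. Let $h=\varphi_L*\widetilde g_n$ on $\X_0=[1/4,3/4]^p$ and $h=0$ elsewhere. Compute $\hat\mu_1$ and $\hat\mu_0$ from the other halves, and set $\hat P_1^{b}=-\hat\mu_0/(\hat\mu_1-\hat\mu_0)$. Both $\hat P_1$ and $\hat P_1^b$ are truncated to $[1/n,1-1/n]$.

In the second step, with $\hat P$ any of these three estimators, we set
\[
\widehat g_n=\widetilde g_n+\log\{\hat P/(1-\hat P)\}.
\]

\section{Theoretical results}\label{theory}

Fix $\beta>0$ and constants $c_1,c_2>1$ and $B>0$. Put $s=\beta+p/2$, and let $H^s(\X)$ be the $L^2$-Sobolev space of order $s$. We use three assumptions.

\begin{assumption}\label{a1}
The density $f$ is non-random and $c_1^{-1}\leqslant f\leqslant c_1$.
\end{assumption}

\begin{assumption}\label{a2}
$g=g_0+G$, where $G$ is a centered stationary Gaussian field with covariance $K(x)=\int e^{\im\omega^\top x}S(\omega)d\omega$ and
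\[
c_2^{-1}\leqslant S(\omega)(1+|\omega|)^{2\beta+p}\leqslant c_2 .
\]
\end{assumption}

\begin{assumption}\label{a3}
The trend $g_0$ is non-random and $\|g_0\|_{H^s(\X)}\leqslant B$.
\end{assumption}

\noindent{\it Assumption \ref{a1}} requires no continuity of $f$ and no independence among the covariates. {\it Assumption \ref{a2}} makes the paths H\"older continuous of every order below $\beta$, with no parametric form for the covariance. {\it Assumption \ref{a3}} allows, for example, an intercept and a linear predictor. All of $f$, $g_0$ and $S$ are unknown.

Probabilities below refer to the joint law of $g$ and the data. Every $O_p$ statement is uniform over the triples $(f,g_0,S)$ that satisfy the assumptions. The first theorem uses the case-control sample only.

\begin{thm}\label{thm1}
Suppose that Assumptions \ref{a1} to \ref{a3} hold.

i) Let $0<\beta_-\leqslant\beta_+<p/2$ and $\ell\geqslant4p^3/(p-2\beta_+)$. Let $J$ be sufficiently large, depending only on $p,\ell,\beta_-,\beta_+,c_1,c_2$. Then for every $\beta\in[\beta_-,\beta_+]$,
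\[
\hat P_1-P_1=O_p\big(n^{-(p-2\beta)/(2p+4\beta)}\big).
\]
The lower bound on $f$ is not needed for this part.

ii) If $p=2\beta$, then $\hat P_1^b-P_1=O_p(1/\log n)$.
\end{thm}

Some dependence between $f$ and $G$ can be allowed. Suppose that $f$ is random and that its mutual information with $G$ is at most $I_0$. An event with probability $\epsilon$ under independence then has probability at most $(I_0+\log2)/\log(1/\epsilon)$, by the data processing inequality. Hence Theorem \ref{thm1} still holds.

To state the lower bound, define
\[
n_*=\begin{cases}n^{(p-2\beta)/(p+2\beta)},&p>2\beta,\\(\log n)^3,&p=2\beta,\\1,&p<2\beta,\end{cases}
\qquad\qquad \rho_n=\{n_*+\min(n_e,n)\}^{-1/2}.
\]
As in \cite{shi}, the loss of an estimator $\check g$ is $\E_X|\check g-g|=\int|\check g-g|f$.

\begin{thm}\label{thm2}
Fix any $\beta>0$ and any $S$ as in Assumption \ref{a2}. There is a $c>0$ such that the following holds for all large $n$ and all $n_e\geqslant0$. For any estimators $\check P$ and $\check g$, which may use $S$ and the individual external records,
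\[
\sup_{f,g_0}\Pb\big(|\check P-P_1|\geqslant c\rho_n\big)\geqslant c,\qquad
\sup_{f,g_0}\Pb\Big(\E_X|\check g-g|\geqslant c\big\{n^{-\beta/(2\beta+p)}+\rho_n\big\}\Big)\geqslant c .
\]
The suprema are over Assumptions \ref{a1} and \ref{a3}, and constant trends $g_0$ suffice.
\end{thm}

Away from the boundary, these bounds are attained for every external sample size.

\begin{thm}\label{thm3}
Suppose that Assumptions \ref{a1} to \ref{a3} hold and $p\neq2\beta$. Let $\hat P=\hat P_1$, tuned as in Theorem \ref{thm1}, if $p>2\beta$ and $n_e\leqslant n_*$. Let $\hat P=\hat P_1^e$ otherwise. Then
\[
\hat P-P_1=O_p(\rho_n),\qquad \E_X|\widehat g_n-g|=O_p\big(n^{-\beta/(2\beta+p)}+\rho_n\big).
\]
Hence these are the minimax rates.
\end{thm}

Thus the case-control sample acts like $n_*$ external records. An external sample of smaller order cannot improve the rate, even when it is released in full. The next corollary answers the question in the title.

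\begin{cor}\label{cor1}
Suppose that Assumptions \ref{a1} to \ref{a3} hold.

i) If $p<2\beta$ and $n_e=0$, no estimator of $P_1$ or of $g$ is consistent for every $(f,g_0)$.

ii) If $p\geqslant2\beta$, both can be estimated consistently with $n_e=0$. Moreover, there is a single map $\mathcal T$ such that $\mathcal T(f_0,f_1)=P_1$ almost surely, for every $(f,g_0,S)$.

iii) If $p\geqslant4\beta$, the minimax rate for $g$ is $n^{-\beta/(2\beta+p)}$ for every $n_e\geqslant0$. If $p<4\beta$, this rate is attainable if and only if $n_e$ is at least of order $n^{2\beta/(2\beta+p)}$.
\end{cor}

\noindent The null set in ii) depends on $f$. This is why the corollary is compatible with the classical non-identifiability.

\section{Examples}\label{examples}

A Mat\'ern field with smoothness parameter $\beta$ satisfies Assumption \ref{a2}. The exponential covariance has $\beta=1/2$. With this covariance, absolute risk over a planar region can therefore be estimated at the optimal rate $n^{-1/6}$ from the locations of the cases and controls alone.

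Next consider a network with a first layer of random Fourier features \cite{rahimi}, followed by $D\geqslant1$ ReLU layers and a linear output. Give it independent Gaussian weights with the variance-preserving scaling. Its infinite-width limit is the centered Gaussian field with covariance
\begin{equation}\label{nngp}
\kappa^{\circ D}\big(e^{-|x-x'|^2/2}\big),\qquad \kappa(u)=\big\{\sqrt{1-u^2}+(\pi-\arccos u)u\big\}/\pi,
\end{equation}
where $\kappa^{\circ D}$ is the $D$-fold composition \cite{cho,lee}.

\begin{cor}\label{cor2}
If $G$ has covariance (\ref{nngp}), all the results of Section \ref{theory} hold with $\beta=3/2$, for every depth $D$.
\end{cor}

\noindent Table \ref{tab} lists the resulting exponents. External information is needed for consistency only when $p\leqslant2$, and it does not affect the rate for $g$ when $p\geqslant6$.

\begin{table}[h]
\centering
\caption{Exponent $b$ in the minimax rate $n^{-b}$ for the network (\ref{nngp}). A dash means that no consistent estimator exists, and ``log'' means a logarithmic rate.}\label{tab}
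\begin{tabular}{lccccccc}
\toprule
$p$&2&3&4&5&6&7&10\\
\midrule
$P_1$, no external data&--&log&1/14&1/8&1/6&1/5&7/26\\
$g$, no external data&--&log&1/14&1/8&1/6&3/20&3/26\\
$g$, $n_e\geqslant n$&3/10&1/4&3/14&3/16&1/6&3/20&3/26\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{conclu}

We have measured how much a case-control sample reveals about the marginal case proportion when the log-odds function is a Gaussian field. The answer is governed by the ratio $p/\beta$, with thresholds at 2 and 4. A large ratio makes the shape of $g$ harder to estimate and its level easier.

The guarantees are worst-case in $f$ but average-case in $g$. They rely on stationarity and on $f$ being essentially unrelated to the fine structure of $g$. Section 2.1 shows that some restriction of this kind is unavoidable, and an external summary remains a safeguard when it is in doubt. At $p=2\beta$ we have only located the minimax rate between $(\log n)^{-3/2}$ and $(\log n)^{-1}$. The order $q$ in Theorem \ref{thm1} is very large, so $\hat P_1$ should be read as a proof that the rate is attainable. We have not studied finite samples numerically. Practical low-order versions, smooth covariate densities and case proportions that tend to zero are natural next questions.

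\appendix
\section{Appendix}

\subsection{Notation and standard facts}

Positive constants $c,C$ may change from line to line and do not depend on $n,n_e,\delta,f,g_0$ or $S$. Constants $c_M,C_M$ may also depend on $M$. The norm and inner product of $L^2(\X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|v|_\ell=\max_{|\alpha|=\ell}\|\partial^\alpha v\|$. Let $\Pi_i$ be the orthogonal projection onto piecewise polynomials of degree less than $\ell$ on cells of side $2^{-i}$. The Bramble--Hilbert lemma gives
\begin{equation}\label{BH}
\|v-\Pi_iv\|\leqslant C2^{-i\ell}|v|_\ell .
\end{equation}
We use four facts on Gaussian fields; see \cite{bogachev,vaart} for the first two.

\medskip\noindent(G1) Assumption \ref{a2} gives $\E\{G(x)-G(x')\}^2\leqslant C|x-x'|^{\min(\beta,1)}$. By the Dudley and Borell inequalities, $G$ is continuous, its modulus of continuity tends to zero in probability, and $\sup_\X|G|$ has sub-Gaussian tails, all uniformly in $S$. So $\Omega_M=\{\sup_\X|g|\leqslant M\}$ has probability tending to one uniformly as $M\to\infty$. On $\Omega_M$, both $r$ and $P_1$ lie in $[\psi(-M),\psi(M)]$.

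\medskip\noindent(G2) The Cameron--Martin space of $G$ on $\X$ is $H^s(\X)$, with uniformly equivalent norms. Hence the law of $g_0+G$ has a density with respect to that of $G$, with second moment at most $C$. An event concerning $g$ and the data that has probability $\epsilon$ when $g_0=0$ thus has probability at most $C\epsilon^{1/2}$ in general. \emph{We therefore take $g_0=0$ in all upper bounds.}

\medskip\noindent(G3) For $R\geqslant1$, write $G=G_R+G^R$, where the two independent terms contain the frequencies $|\omega|\leqslant R$ and $|\omega|>R$. Let $K^R$ be the covariance of $G^R$. By Assumption \ref{a2} and Plancherel's identity,
\begin{equation}\label{high}
|K^R|\leqslant CR^{-2\beta},\qquad \E\langle G^R,v\rangle^2\leqslant CR^{-2\beta-p}\|v\|^2,\qquad \int_{\mathbb R^p}(K^R)^2\leqslant CR^{-4\beta-p}.
\end{equation}
For $\ell>\beta$ and $k\leqslant\ell$, H\"older's inequality gives $\int_{|\omega|\leqslant R}|\omega|^{2k}S\leqslant CR^{2k(1-\beta/\ell)}$. Put $Z_R=\max_{1\leqslant|\alpha|\leqslant\ell}|\partial^\alpha G_R|^{1/|\alpha|}$. If $\phi$ and its first $\ell$ derivatives are bounded, the chain rule gives
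\begin{equation}\label{low}
|\partial^\alpha\phi(G_R)|\leqslant CZ_R^{k},\qquad \E Z_R(x)^{2k}\leqslant CR^{2k(1-\beta/\ell)},\qquad |\alpha|=k\leqslant\ell .
\end{equation}

\noindent(G4) Let $\Gamma$ be a continuous centered Gaussian field on $\X$ with covariance operator $\mathcal K$, and let $\Gamma'$ be an independent copy. Let $\Phi$ and $F$ be continuously differentiable functionals whose $L^2$ gradients grow at most exponentially in the supremum norm. The Gaussian covariance identity \cite{houdre}, extended from finite dimensions by a series expansion of $\Gamma$, states that
\[
\mathsf{Cov}\{\Phi(\Gamma),F(\Gamma)\}=\int_0^1\E\big\langle\nabla\Phi(\Gamma),\,\mathcal K\nabla F(u\Gamma+\sqrt{1-u^2}\,\Gamma')\big\rangle du .
\]
Consequently $|\mathsf{Cov}(\Phi,F)|\leqslant(\E\|\nabla\Phi\|^2)^{1/2}(\E\|\mathcal K\nabla F\|^2)^{1/2}$.

\subsection{Proof of theorems and corollaries}

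We begin with four lemmas. The first is a standard regression bound.

\begin{lem}\label{lm1}
$\|\widetilde g_n-\gamma-g\|=O_p(n^{-\beta/(2\beta+p)})$.
\end{lem}

\noindent{\it Proof:} Let $\Pi$ be the projection for the cells of side $\delta$, and take $R=1/\delta$. The derivatives of $\psi(\gamma+\cdot)$ are bounded uniformly in $\gamma$. So (\ref{BH})--(\ref{low}) give
\[
\|\eta-\Pi\eta\|\leqslant\|G^R\|+C\delta^\ell\|Z_R^\ell\|=O_p(\delta^\beta).
\]
Now condition on $g\in\Omega_M$. The design density lies in $[c_M,C_M]$, and $n\delta^p$ grows like a power of $n$. By Bernstein's inequality and a union bound over cells, with probability tending to one the empirical $L^2$ norm is equivalent to $\|\cdot\|$ on the piecewise polynomials.

On that event, the least squares fit minus $\Pi\eta$ is the sum of the empirical projections of $\eta-\Pi\eta$ and of the centered labels. Their $L^2$ norms are $O_p(\|\eta-\Pi\eta\|)$ and $O_p((n\delta^p)^{-1/2})$. In supremum norm, $\eta-\Pi\eta$ and its projection are at most $C_M$ times the largest oscillation of $\eta$ on a cell. The projection of the labels is uniformly $o_p(1)$ by Hoeffding's inequality and a union bound. Hence, with probability tending to one, the fit stays in a compact subinterval of $(0,1)$ depending only on $M$. There $\psi^{-1}$ is Lipschitz. \qed

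\medskip
In the next three lemmas, $\beta$ and $\ell$ are as in Theorem \ref{thm1} i). Put
\[
\epsilon=(p-2\beta_+)/(4p^2),\qquad R=\delta^{-(1-\epsilon)} .
\]
Then $\ell\geqslant s$, and each of the numbers
\begin{equation}\label{expo}
\epsilon\ell,\qquad(1-\epsilon)(\beta+p/2),\qquad3\beta(1-\epsilon),\qquad2\beta(1-\epsilon)+\min(\beta,1)/2
\end{equation}
exceeds $2\beta$. With $x_i=u+\delta z_i$, define a non-random measure $W_A$ by
\[
\int F\,dW_A=\delta^p\sum_u\int_AF(u,z)\prod_{i=0}^{q-1}f(x_i)\,dz .
\]
Under $W_A$, each $x_i$ has marginal density at most $c_1^q$.

Let $\Psi_A(t)=\E\{U_{A,\delta}(t)\mid g\}$. Averaging over a label turns $w_t(y)$ into $f_t$ and $4y-2$ into $f_1-f_0$. So (\ref{tilt}) gives
\begin{equation}\label{psi}
\Psi_A(t)=\frac1{P_0P_1}\int F_\tau(G(\mathbf x))\,dW_A,\qquad F_\tau(v)=\sum_k\lambda_k\bar r_k\prod_{i\neq k}(1+\tau\bar r_i),
\end{equation}
where $G(\mathbf x)=(G(x_0),\ldots,G(x_{q-1}))$ and $\bar r_i=\psi(v_i)-P_1$. We first bound this quantity at the true value, where $\tau=0$.

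\begin{lem}\label{lm2}
$\E\{P_0P_1\Psi_A(P_1)\}^2\leqslant C\delta^{2\beta+p}$.
\end{lem}

\noindent{\it Proof:} By (\ref{annih}), $P_0P_1\Psi_A(P_1)=\int\sum_k\lambda_kr(x_k)\,dW_A=\langle r,\nu\rangle$. Here $\nu$ is a bounded non-random function that is orthogonal to polynomials of degree less than $\ell$ on each cell. Extend $\nu$ by zero outside $\X$. By (\ref{BH}) and duality, $\|\nu\|_{H^{-\ell}(\mathbb R^p)}\leqslant C\delta^\ell$. Since $\|\nu\|\leqslant C$ and $s\leqslant\ell$, H\"older's inequality gives
\begin{equation}\label{nu}
\int|\widehat\nu(\omega)|^2(1+|\omega|)^{-2s}d\omega\leqslant C\delta^{2s}.
\end{equation}

The field $r=\psi(G)$ is stationary, so $\E\langle r,\nu\rangle=0$. Let $b_k$ be the orthonormal Hermite coefficients of $\psi(K(0)^{1/2}\,\cdot)$, and let $\bar S=S/K(0)$, a probability density. The spectral density of $r$ is $\sum_{k\geqslant1}b_k^2\bar S^{*k}$. If $k$ vectors sum to $\omega$, one of them has length at least $|\omega|/k$. Therefore
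\[
\bar S^{*k}(\omega)\leqslant k\sup_{|\omega'|\geqslant|\omega|/k}\bar S(\omega')\leqslant Ck^{1+2s}(1+|\omega|)^{-2s}.
\]
All derivatives of $\psi$ are bounded, so $\sum_kb_k^2k^{1+2s}\leqslant C$. The spectral density of $r$ is thus at most $C(1+|\omega|)^{-2s}$, and (\ref{nu}) completes the proof. \qed

\medskip
Next we find the slope of $\Psi_A$. Define
\[
\Delta_\delta(z)=\delta^{-2\beta}\sum_{i,k}\lambda_k(z)K^R(\delta(z_i-z_k)),\qquad d_t=1+\tau(r-P_1)=\frac{tr}{P_1}+\frac{(1-t)(1-r)}{P_0}.
\]
On $\Omega_M$ we have $c_M\leqslant d_t\leqslant C_M$ for all $t\in[0,1]$.

\begin{lem}\label{lm3}
For all $t\in[0,1]$,
\[
\Psi_A(t)-\Psi_A(P_1)=\frac{(t-P_1)\delta^{2\beta}}{(P_0P_1)^2}\Big\{\int\psi'(G(x_0))^2d_t(x_0)^{q-3}\Delta_\delta(z)\,dW_A+e_A(t)\Big\},
\]
where $\E\{I(\Omega_M)\sup_t|e_A(t)|\}\leqslant C_M\delta^{c}$.
\end{lem}

\noindent{\it Proof:} First let $F(v)=\phi_0(v)\sum_k\lambda_k\phi(v_k)$, where $\phi_0$ and $\phi$ are fixed bounded functions with bounded derivatives of all orders. Define
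\[
\mathcal QF=\tfrac12\sum_{i,k}\partial_{ik}F(G(x_0),\ldots,G(x_0))\,K^R(x_i-x_k).
\]
We claim that
\begin{equation}\label{claim}
\E\Big|\int\{F(G(\mathbf x))-\mathcal QF\}\,dW_A\Big|\leqslant C\delta^{2\beta+c}.
\end{equation}
Expand $F(G_R(\mathbf x)+G^R(\mathbf x))$ to second order in $G^R$. There are five contributions to the left side of (\ref{claim}).

(a) For the term of order zero, Taylor expand $\phi(G_R)$ about $u$. Its Taylor polynomial is removed by (\ref{annih}), so (\ref{low}) gives $\E|F(G_R(\mathbf x))|\leqslant C(\delta R)^\ell=C\delta^{\epsilon\ell}$.

(b) The linear term integrates to $\langle G^R,\nu'\rangle$, where $\nu'$ is bounded and determined by $G_R$. By (\ref{high}), it contributes at most $CR^{-\beta-p/2}$.

(c) In the quadratic term, replace $G^R(x_i)G^R(x_k)$ by its mean $K^R(x_i-x_k)$. By Isserlis' formula, the integrated error has conditional second moment, given $G_R$, at most
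\[
C\sum_{i,k}\iint K^R(x_i-x_k')^2\,dW_A\,dW_A\leqslant C\int(K^R)^2\leqslant CR^{-4\beta-p}.
\]
Its contribution is smaller than the bound in (b).

(d) Replacing $G_R(\mathbf x)$ by $(G(x_0),\ldots,G(x_0))$ in the Hessian then contributes at most $CR^{-2\beta}(R^{-\beta}+\delta^{\min(\beta,1)/2})$.

(e) The Taylor remainder contributes at most $CR^{-3\beta}$.

\noindent By (\ref{expo}), these bounds prove (\ref{claim}).

A symmetric polynomial in $\{\psi(v_i):i\neq k\}$ can be written as a polynomial in $\psi(v_k)$ and the power sums of all the $\psi(v_i)$, in the same way for every $k$. Hence $(F_\tau-F_0)/\tau$ is a linear combination of finitely many fixed functions of the above form. The coefficients are polynomials in $(\tau,P_1)$, so they are bounded on $\Omega_M$. Since $\mathcal Q$ is linear, (\ref{claim}) applies to $(F_\tau-F_0)/\tau$ on $\Omega_M$, with the supremum over $t$ inside the expectation.

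It remains to compute $\mathcal QF_\tau$. Take a point where all $\bar r_i$ equal $\bar r$, and put $d=1+\tau\bar r$. Using $\sum_k\lambda_k=0$, we obtain for $i\neq k$
\[
\partial_{ik}F_\tau=(\psi')^2(\lambda_i+\lambda_k)(\tau d^{q-2}-\tau^2\bar rd^{q-3})=(\psi')^2(\lambda_i+\lambda_k)\tau d^{q-3},
\]
while $\partial_{ii}F_\tau=\psi''\lambda_id^{q-2}$. The diagonal terms sum to zero. Thus $\mathcal QF_\tau=\tau(\psi')^2d^{q-3}\delta^{2\beta}\Delta_\delta(z)$, and the lemma follows from (\ref{psi}). \qed

\begin{lem}\label{lm4}
The functions $\Delta_\delta$ are uniformly bounded. If $J$ is large enough, then for every $f$, $S$ and $\delta$ there is an $A\in\mathcal A$ such that $W_A$ has mass at least $c$, and $\Delta_\delta$ has constant sign and absolute value at least $c$ on $A$.
\end{lem}

\noindent{\it Proof:} Write $z=(z_0,z')$, $\Lambda(\omega)=\sum_k\lambda_ke^{\im\omega^\top z_k}$ and $S_\delta(\omega)=\delta^{-2\beta-p}S(\omega/\delta)$. Then
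\[
\Delta_\delta(z)=\int_{|\omega|>\delta R}\Big(\sum_ie^{\im\omega^\top z_i}\Big)\overline{\Lambda(\omega)}\,S_\delta(\omega)\,d\omega .
\]
By (\ref{annih}), $|\Lambda(\omega)|\leqslant C\min(1,|\omega|^\ell)$. Also
\[
c_2^{-1}(1+|\omega|)^{-2p}\leqslant S_\delta(\omega)\leqslant c_2\max(|\omega|^{-2\beta_--p},|\omega|^{-2\beta_+-p}).
\]
By dominated convergence, the functions $\Delta_\delta$ are bounded and equicontinuous, uniformly in $\delta$, $S$ and $\beta$. Since $\sum_l\lambda_l=0$ and $\delta R\leqslant1$,
\begin{equation}\label{pos}
\sum_{l\geqslant1}\lambda_l\Delta_\delta(z_l,z')=\int_{|\omega|>\delta R}|\Lambda|^2S_\delta\geqslant V(z'):=c_2^{-1}\int_{|\omega|>1}|\Lambda|^2(1+|\omega|)^{-2p}.
\end{equation}
For almost every $z'$, the points are distinct and the $\lambda_k$ are not all zero, so $V(z')>0$.

Let $W'$ be the measure on $\X^{q-1}$ with density $\delta^p\sum_u\prod_{k\geqslant1}f(u+\delta z_k)$. This density is at most $c_1^{q}$, and the total mass is at least one by Jensen's inequality. So there is a constant $v_0>0$ with $W'(V\geqslant v_0)\geqslant1/2$. Let $C_0=\sup\sum_k|\lambda_k|$, and take $J$ so large that every $\Delta_\delta$ oscillates by at most $v_0/(2C_0)$ on each member of $\mathcal A$.

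Some product of subcubes $A'=A_1\times\cdots\times A_{q-1}$ contains a point $z'$ with $V(z')\geqslant v_0$ and has $W'(A')\geqslant J^{-pq}/2$. By (\ref{pos}), $|\Delta_\delta(z_l,z')|\geqslant v_0/C_0$ for some $l$. On $A=A_l\times A'$, the function $\Delta_\delta$ therefore has constant sign and absolute value at least $v_0/(2C_0)$.

Finally, put $m_{uk}=\int_{A_k}f(u+\delta z)dz\leqslant c_1$. The mass of $W_A$ is
\[
\delta^p\sum_um_{ul}\prod_{k\geqslant1}m_{uk}\geqslant c_1^{-q}\,\delta^p\sum_u\Big(\prod_{k\geqslant1}m_{uk}\Big)^2\geqslant c_1^{-q}\,W'(A')^2,
\]
which is bounded below. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm1}:} i) We first bound the sampling error. Fix $g\in\Omega_M$ and $\delta\geqslant n^{-1/p}$. Two terms of the form (\ref{kernel}) that share $j\geqslant1$ records are both non-zero only if all $2q-j$ records lie in one cell. This has probability at most $C_M\delta^{p(2q-j-1)}$, so their covariance is at most $C_M\delta^{-p(j-1)}$. Such pairs form a fraction $O(n^{-j})$ of all pairs. Hence the variance of $U_{A,\delta}(t)$ is at most $C_M/n$. Since $U_{A,\delta}$ is a polynomial in $t$ of degree less than $q$, interpolation at $q$ points gives, on $\Omega_M$,
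\begin{equation}\label{noise}
\E\Big\{\max_A\sup_t|U_{A,\delta}(t)-\Psi_A(t)|^2\ \Big|\ g\Big\}\leqslant C_M/n .
\end{equation}

Let $\delta$ be any dyadic sequence of order $\delta_n$. By Lemmas \ref{lm3} and \ref{lm4}, there is an $A$ such that, on $\Omega_M$ and outside an event of probability $o(1)$,
\begin{equation}\label{slope}
|\Psi_A(t)-\Psi_A(P_1)|\geqslant c_M\delta^{2\beta}|t-P_1|\quad\text{for all }t,\qquad |\Psi_A(1)-\Psi_A(0)|\geqslant c_M\delta^{2\beta}.
\end{equation}
The second inequality holds because the expression in braces in Lemma \ref{lm3} has the same sign for all $t$. If $\hat t$ minimizes $\max_A|U_{A,\delta}(t)|$, then
\[
c_M\delta^{2\beta}|\hat t-P_1|\leqslant2\max_A|\Psi_A(P_1)|+2\max_A\sup_t|U_{A,\delta}(t)-\Psi_A(t)|.
\]
By Lemma \ref{lm2} and (\ref{noise}), the right side is $O_p(\delta_n^{\beta+p/2})$, since $n^{-1/2}=\delta_n^{\beta+p/2}$. Thus $\hat t-P_1=O_p(\delta_n^{p/2-\beta})$, which is the claimed rate.

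It remains to show that $\hat\delta$ is of order $\delta_n$ in probability, for then only boundedly many dyadic values need be considered. Let $M'\geqslant1$. By Lemma \ref{lm3}, (\ref{noise}) and Markov's inequality,
\[
\Pb(\hat\delta\leqslant\delta_n/M',\ \Omega_M)\leqslant C_M\sum_{\delta\leqslant\delta_n/M'}(n\delta^{2\beta+p}+n^{1/2}\delta^p)\leqslant C_M(M')^{-p},
\]
where we used $n^{1/2}\delta_n^p\leqslant1$. In the other direction, take the dyadic $\delta\in[M'\delta_n,2M'\delta_n)$. We have $n^{-1/2}=o(\delta^{2\beta})$. By (\ref{noise}) and (\ref{slope}), the left side of (\ref{select}) is then at least $c_M(M')^{2\beta+p}/2$ on $\Omega_M$, outside an event of probability $o(1)$. For large $M'$ this exceeds one, so $\hat\delta<2M'\delta_n$.

\medskip
ii) Here $S(\omega)$ is of order $(1+|\omega|)^{-2p}$. The choice of $\varphi$ gives
\[
0\leqslant\widehat\varphi_L(\omega)=\sum_{j=1}^L2^{jp}\widehat\varphi(2^{-j}\omega)\leqslant C|\omega|^p,\qquad \widehat\varphi_L^{\,2}S\leqslant C,\qquad m_L:=\int\widehat\varphi_LS\geqslant cL .
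\]
Let $H=\varphi_L*G$. Its spectral density $\widehat\varphi_L^{\,2}S$ is bounded, so
\begin{equation}\label{meanH}
\int_{\X_0}fH=O_p(1).
\end{equation}
Let $K_H$ be the covariance of $H$, and $K_{GH}$ the cross-covariance of $G$ and $H$. Then $K_{GH}(0)=m_L$ and $\int K_{GH}^2=C\int(\widehat\varphi_LS)^2\leqslant C$. Put $e=\psi(G)H-m_L\psi'(G)$. Gaussian integration by parts, first in $H(x)$ and then in $H(x')$, gives
\[
\E\{e(x)e(x')\}=K_H(x-x')\E\{r(x)r(x')\}+K_{GH}(x-x')^2\,\E\{\psi'(G(x))\psi'(G(x'))\}.
\]
Integrate against $f(x)f(x')$ over $\X_0^2$. The first term is at most $C\E\|fr\|^2$, because $H$ has bounded spectral density. The second is at most $C\int K_{GH}^2$. So $\int_{\X_0}fe=O_p(1)$, and (\ref{tilt}) and (\ref{meanH}) yield
\begin{equation}\label{diffH}
P_0P_1\int_{\X_0}(f_1-f_0)H=m_L\int_{\X_0}f\psi'(G)+O_p(1).
\end{equation}

We have $\int\varphi_L=0$ and $\int|\varphi_L|\leqslant C2^{Lp}\leqslant Cn^{1/8}$. The rate in Lemma \ref{lm1} is $n^{-1/4}$, so $\|h-HI_{\X_0}\|=O_p(n^{-1/8})$ and $\|h\|=O_p(n^{1/8})$. By sample splitting, $\hat\mu_y=\int_{\X_0}f_yH+o_p(1)$ for $y=0,1$. Before truncation,
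\[
\hat P_1^b-P_1=-\frac{P_1\hat\mu_1+P_0\hat\mu_0}{\hat\mu_1-\hat\mu_0}.
\]
The numerator is $O_p(1)$ by (\ref{meanH}). On $\Omega_M$, the denominator is at least $c_ML-O_p(1)$ by (\ref{diffH}). \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}:} Steps 1 to 4 show that a random $f$, independent of $G$, can hide a change of the intercept. Step 5 adds two routine bounds.

\medskip\noindent{\it Step 1: the prior.} Take an integer $\ell>s+1$ and an integer $L$ with $2^{-L}$ of order $\delta_n$. Fix $0<\epsilon<\min(\beta,1/2)$, with $\epsilon<|p/2-\beta|$ if $p\neq2\beta$. For $i\geqslant0$ and a small constant $c_0$, let
\[
\sigma_i=\begin{cases}c_02^{-\epsilon|i-L|},&p>2\beta,\\ c_0L^{-1}2^{-\epsilon\max(i-L,0)},&p=2\beta,\\ c_02^{-\epsilon i},&p<2\beta.\end{cases}
\]
In all three cases,
\begin{equation}\label{weights}
\sum_i\sigma_i\leqslant Cc_0,\qquad \sigma_i\geqslant2^{-\epsilon|i-j|}\sigma_j,\qquad \sum_{i\leqslant L}2^{i(p-2\beta)}\sigma_i^{-2}\leqslant Cc_0^{-2}n_* .
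\end{equation}

Put $\Pi_{-1}=0$, and let $\{e_{ik}\}_k$ be an orthonormal basis of the range of $\Pi_i-\Pi_{i-1}$. For $i\geqslant1$ we obtain it by rescaling one fixed finite family to each cell of side $2^{1-i}$, as in \cite{alpert}. Then $\sum_k|e_{ik}|\leqslant C2^{ip/2}$. Let the $\theta_{ik}$ be i.i.d.\ with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, independent of $G$, and set
\[
\xi=\sum_{i,k}\sigma_i2^{-ip/2}\theta_{ik}e_{ik},\qquad f=e^\xi\Big/\int e^\xi .
\]
Fix $c_0$ so small that $|\xi|\leqslant(\log c_1)/2$. Then Assumption \ref{a1} always holds. Let $g_0$ be a constant $a\in[0,t]$, where $t=c_3(n_*+n_e)^{-1/2}$ and $c_3$ is small.

Define
\[
\|v\|_*^2=\sum_i2^{ip}\sigma_i^{-2}\|(\Pi_i-\Pi_{i-1})v\|^2 .
\]
Bound the projections with $i\leqslant j$ by $\|v\|$, and those with $i>j$ by (\ref{BH}). With (\ref{weights}), this gives for every $j\geqslant0$
\begin{equation}\label{interp}
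\|v\|_*\leqslant C2^{jp/2}\sigma_j^{-1}\big(\|v\|+2^{-j\ell}|v|_\ell\big).
\end{equation}

\noindent{\it Step 2: reduction to a derivative bound.} Put $\zeta=\xi-\log(1+e^{a+G})$. The external, control and case densities are proportional to $e^\xi$, $e^\zeta$ and $e^{\zeta+G}$. We treat two targets, both of the form $a+b(\zeta,G)$:
\[
\psi^{-1}(P_1)=a+\log\int e^{\zeta+G}-\log\int e^\zeta,\qquad \int g=a+\int G .
\]
Let $T$ be any estimator of either target. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 below $1/4$ and to 1 above $3/4$. For bounded functions $\xi,\zeta,G$, regarded as free arguments, let $\Theta(\xi,\zeta,G)$ be the expectation of $\chi(\{T-b(\zeta,G)\}/t)$ under the three densities.

The functional $\Theta$ is smooth. Perturbing an unnormalized log-density in a direction $v$ has as its score the centered sum of $v$ over the corresponding sample. The gradients of $b$ are among $f_1-f_0$, $f_1$, $0$ and $1$. At the arguments of interest, $f\leqslant c_1$ and $f_0,f_1\leqslant Ce^{\sup|G|}$. By the Cauchy--Schwarz inequality, the $L^2$ gradients of $\Theta$ therefore satisfy
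\[
\|\Theta_\xi\|\leqslant Cn_e^{1/2},\qquad \|\Theta_\zeta\|+\|\Theta_G\|\leqslant C(n^{1/2}+t^{-1})e^{\sup|G|}.
\]

Let $\Phi(a,\xi,G)=\Theta(\xi,\xi-\log(1+e^{a+G}),G)$, which lies in $[0,1]$. The chain rule gives $\nabla_\xi\Phi=\Theta_\xi+\Theta_\zeta$ and $\nabla_G\Phi=\Theta_G-r\Theta_\zeta$. Hence
\begin{equation}\label{chain}
\partial_a\Phi=-\langle\Theta_\zeta,r\rangle=\langle\Theta_\xi,r\rangle-\langle\nabla_\xi\Phi,r\rangle,\qquad \E\|\nabla_G\Phi\|^2\leqslant C(n+t^{-2}).
\end{equation}
We shall prove that, uniformly in $a$,
\begin{equation}\label{key}
|\E\langle\nabla_\xi\Phi,r\rangle|\leqslant Cn_*^{1/2}+Ct^{-1}(n_*/n)^{1/2}.
\end{equation}

Assume (\ref{key}) for now. Integrating (\ref{chain}) over $a\in[0,t]$ gives
\[
\E\Phi(t,\xi,G)-\E\Phi(0,\xi,G)\leqslant Cc_3+C(n_*/n)^{1/2}\leqslant1/5
\]
for small $c_3$ and large $n$. Let $p_a$ be the probability, under the prior, that $T$ misses its target by more than $t/4$. By the choice of $\chi$, the left side is at least $1-p_0-p_t$. So $\max(p_0,p_t)\geqslant2/5$, and the supremum over $(f,g_0)$ is at least as large.

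For the first target, take $T=\psi^{-1}(\check P)$, where we may assume $\check P\in[0,1]$ and allow infinite $T$. Fix $M$ with $\Pb(\Omega_M)\geqslant9/10$. On $\Omega_M$, a miss implies $|\check P-P_1|\geqslant c_Mt$. For the second, take $T=\int\check g$ and use $|T-\int g|\leqslant c_1\E_X|\check g-g|$. Both losses are thus at least $c(n_*+n_e)^{-1/2}$ with probability at least $3/10$.

\medskip\noindent{\it Step 3: integration by parts in the prior.} This step follows the proof of the van Trees inequality \cite{gill}. The negative logarithmic derivative of the density of $\theta_{ik}$ is $\pi\tan(\pi\theta_{ik}/2)$. It has mean zero and variance $\pi^2$. For an integer $I$, put
\[
\Xi=\sum_{i\leqslant I}\sum_k2^{ip/2}\sigma_i^{-1}\pi\tan(\pi\theta_{ik}/2)\,e_{ik}.
\]
We have $\partial\Phi/\partial\theta_{ik}=\sigma_i2^{-ip/2}\langle\nabla_\xi\Phi,e_{ik}\rangle$, and the density vanishes at $\pm1$. So for any $v$ independent of the $\theta_{ik}$ with $\E\|v\|^2<\infty$,
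\begin{equation}\label{ibp}
\E\langle\nabla_\xi\Phi,\Pi_Iv\rangle=\E\{\Phi\langle\Xi,v\rangle\},\qquad \E\langle\Xi,v\rangle^2\leqslant\pi^2\E\|v\|_*^2 .
\end{equation}
As $\Pi_Ir\to r$ in mean square, it suffices to prove the bound (\ref{key}) for $\E\{\Phi\langle\Xi,r\rangle\}$, uniformly in $I$.

Let $r_j=\E(r\mid G_{2^j})$. By stationarity, $r_j=\psi_j(G_{2^j})$, where $\psi_j(v)=\E\psi(a+v+G^{2^j}(0))$. The derivatives of $\psi_j$ are bounded uniformly in $j$ and $a$. By (G3),
\[
\E\|r-r_j\|^2\leqslant C2^{-2\beta j},\qquad \E|r_j|_\ell^2\leqslant C2^{2j(\ell-\beta)} .
\]
For $i\leqslant L$, comparing $r_L$ with $r_i$ and using (\ref{BH}) gives $\E\|(\Pi_i-\Pi_{i-1})r_L\|^2\leqslant C2^{-2\beta i}$. For $i>L$, (\ref{BH}) gives the bound $C2^{-2\beta L}2^{-2\ell(i-L)}$. Hence $\E\|r_L\|_*^2\leqslant Cn_*$ by (\ref{weights}), and (\ref{ibp}) yields
\begin{equation}\label{coarse}
|\E\{\Phi\langle\Xi,r_L\rangle\}|\leqslant Cn_*^{1/2}.
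\end{equation}

\noindent{\it Step 4: integration by parts in the field.} Fix $j>L$. Let $\Gamma_j=G_{2^j}-G_{2^{j-1}}$, with covariance function $K_j$ and covariance operator $\mathcal K_j$. Condition on the $\theta_{ik}$ and on all other frequency bands. The conditional mean of $F=\langle\Xi,r_j\rangle$ is $\langle\Xi,r_{j-1}\rangle$. Therefore $\E\{\Phi\langle\Xi,r_j-r_{j-1}\rangle\}$ is the expected conditional covariance of $\Phi$ and $F$.

The gradient of $F$ in $\Gamma_j$ is $\Xi\,\psi_j'(G_{2^j})$, so
\[
(\mathcal K_j\nabla F)(x)=\langle\Xi,v_x\rangle,\qquad v_x=K_j(x-\cdot)\,\psi_j'(G_{2^j}).
\]
By Plancherel's identity, $\int(\partial^\alpha K_j)^2\leqslant C2^{2j|\alpha|}2^{-j(4\beta+p)}$. With Leibniz' rule and (\ref{low}), this gives
\[
\E\big(\|v_x\|+2^{-j\ell}|v_x|_\ell\big)^2\leqslant C2^{-j(4\beta+p)} .
\]
Then (\ref{interp}) and (\ref{ibp}) show that $\E\|\mathcal K_j\nabla F\|^2\leqslant C2^{-4\beta j}\sigma_j^{-2}$. By (G4), (\ref{chain}) and the Cauchy--Schwarz inequality,
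\[
|\E\{\Phi\langle\Xi,r_j-r_{j-1}\rangle\}|\leqslant C(n^{1/2}+t^{-1})\,2^{-2\beta j}\sigma_j^{-1}.
\]
Since $2^{L(2\beta+p)}$ is of order $n$, (\ref{weights}) gives
\[
\sum_{j>L}2^{-2\beta j}\sigma_j^{-1}\leqslant C2^{-2\beta L}\sigma_L^{-1}\leqslant Cn^{-1/2}\,2^{L(p/2-\beta)}\sigma_L^{-1}\leqslant C(n_*/n)^{1/2}.
\]
Summing over $j>L$ and adding (\ref{coarse}) proves (\ref{key}).

\medskip\noindent{\it Step 5: the remaining terms.} It remains to prove the lower bound $n^{-1/2}$ for $P_1$, which covers $n_e>n$, and the lower bound $\delta_n^\beta$ for $g$, which exceeds $n^{-1/2}$. Take $f\equiv1$, so that the external sample is uninformative.

For $P_1$, reveal $G$ and compare $a=0$ with $a=cn^{-1/2}$. The two log-densities of each record differ by at most $2cn^{-1/2}$, so the Kullback--Leibler divergence between the experiments is at most $Cc^2$. On $\Omega_M$, the two values of $P_1$ differ by at least $c_Mn^{-1/2}$. Le Cam's two-point method gives the bound.

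For $g$, take $g_0=0$ and a dyadic $\delta$ of order $\delta_n$. Let $\phi$ be a smooth bump inside $\X$, and put $\phi_u=\delta^\beta\phi((\cdot-u)/\delta)$. Interpolation between $L^2$ and $H^\ell$ gives $\|\sum_uv_u\phi_u\|_{H^s}^2\leqslant C\sum_uv_u^2$. By (G2), for small $c$ the covariance of $G$ dominates that of $c\sum_uZ_u\phi_u$, where the $Z_u$ are independent standard normal. So $G$ has the law of $G'+c\sum_uZ_u\phi_u$ for an independent Gaussian field $G'$.

Reveal $G'$ and all the $|Z_u|$. For large $M$ and $n$, the following three properties hold with probability at least $1/2$: $\sup|G'|\leqslant M$ (by Anderson's inequality), $\delta^\beta\max|Z_u|\leqslant1$, and at least $\delta^{-p}/5$ cells have $1\leqslant|Z_u|\leqslant2$. Changing the sign of $Z_u$ in one such cell has Kullback--Leibler divergence at most $C_Mn\delta^{2\beta+p}\leqslant C_M$.

By Assouad's argument \cite[Section 2.7]{tsybakov}, every estimator of these signs is wrong on a fixed positive fraction of them in expectation. It is therefore wrong on half that fraction with probability at least $c$. Estimate each sign by the candidate closer to $\check g$ in $L^1$ on the cell. Each wrong sign adds at least $c\delta^{\beta+p}$ to the loss, for a total of at least $c\delta^\beta$. \qed

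\medskip
\noindent{\it Proof of Theorem \ref{thm3}:} We first analyze $\hat P_1^e$, for any $\beta$. Let $\mu$, $\mu_1$ and $\mu_0$ be the means of the first coordinate $h$ under $f$, $f_1$ and $f_0$, and put $v=h-\mu$. By (\ref{tilt}), $P_0P_1(\mu_1-\mu_0)=\int fv\,\psi(G)$.

By (G2), $G=Zv+G'$, where $Z$ is normal with bounded density and independent of $G'$. Given $G'$, the event $\Omega_M$ is an interval of values of $Z$. On this interval, the derivative of $\int fv\,\psi(G)$ in $Z$ is $\int fv^2\psi'(G)\geqslant c_M$. Hence $\Pb(|\mu_1-\mu_0|\leqslant\epsilon,\ \Omega_M)\leqslant C_M\epsilon$ for every $\epsilon>0$, and so $1/(\hat\mu_1-\hat\mu_0)=O_p(1)$. For $n_e\geqslant1$ and before truncation,
\[
\hat P_1^e-P_1=\frac{(\tilde\mu-\mu)-P_1(\hat\mu_1-\mu_1)-P_0(\hat\mu_0-\mu_0)}{\hat\mu_1-\hat\mu_0}.
\]
It follows that, for all $n_e\geqslant0$,
\begin{equation}\label{ext}
\hat P_1^e-P_1=O_p\big(\{1+\min(n_e,n)\}^{-1/2}\big).
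\end{equation}

Together with Theorem \ref{thm1}, this gives $\hat P-P_1=O_p(\rho_n)$. The same order holds on the logit scale. When $\rho_n$ is small, this is because $\psi^{-1}$ is Lipschitz near $P_1$ on $\Omega_M$. Otherwise $p<2\beta$ and $n_e$ is bounded, and truncation keeps $\psi^{-1}(\hat P_1^e)$ bounded. Finally,
\[
\widehat g_n-g=(\widetilde g_n-\gamma-g)+\psi^{-1}(\hat P)-\psi^{-1}(P_1),
\]
so Lemma \ref{lm1} gives the rate for $g$. \qed

\medskip
\noindent{\it Proof of Corollary \ref{cor1}:} i) When $p<2\beta$ and $n_e=0$, neither the prior nor $t$ in the proof of Theorem \ref{thm2} depends on $n$. Consistency for every $(f,g_0)$ would force $p_0+p_t\to0$ by dominated convergence. This contradicts Step 2.

ii) Consistency follows from Theorem \ref{thm1} and Lemma \ref{lm1}. The estimators $\hat P_{(n)}$ of Theorem \ref{thm1} are bounded, so $\sup\E|\hat P_{(n)}-P_1|\to0$. Choose a subsequence $n_k$ along which these suprema are summable. Then $\mathcal T(f_0,f_1)=\limsup_k\E(\hat P_{(n_k)}\mid f_0,f_1)$ equals $P_1$ almost surely.

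iii) We have $n_*\geqslant n^{2\beta/(2\beta+p)}$ if $p\geqslant4\beta$, and $n_*=o(n^{2\beta/(2\beta+p)})$ otherwise. Now apply Theorems \ref{thm2} and \ref{thm3}, using (\ref{ext}) for the upper bound when $p=2\beta$. \qed

\medskip
\noindent{\it Proof of Corollary \ref{cor2}:} As in \cite{bietti}, the spectrum is determined by the behavior of $\kappa^{\circ D}$ at 1. The power series of $\kappa$ has non-negative coefficients, so $\kappa^{\circ D}(u)=\sum_kb_ku^k$ with $b_k\geqslant0$. Since $\kappa(1)=1$ and $\kappa'(u)=1-\arccos(u)/\pi$, the chain rule gives $\sum_kkb_k=1$ and
\[
\sum_{j\geqslant0}u^j\sum_{k>j+1}kb_k=\frac{1-(\kappa^{\circ D})'(u)}{1-u}\sim\frac{\sqrt2D}{\pi}(1-u)^{-1/2},\qquad u\uparrow1 .
\]
By the Tauberian theorem for monotone coefficients \cite[XIII.5]{feller}, $\sum_{k>j}kb_k\sim cj^{-1/2}$. So $\sum_{j<k\leqslant2j}b_k$ is of exact order $j^{-3/2}$ for large $j$.

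The terms with $k\geqslant1$ in (\ref{nngp}) have spectral density
\[
S(\omega)=\sum_{k\geqslant1}b_k(2\pi k)^{-p/2}e^{-|\omega|^2/(2k)} .
\]
Summing over dyadic blocks of $k$ shows that $S(\omega)$ is of exact order $(1+|\omega|)^{-3-p}$. This is Assumption \ref{a2} with $\beta=3/2$. The term $b_0$ adds an independent Gaussian constant, which by (G2) gives a mutually absolutely continuous law. Both the $O_p$ bounds and the lower bounds are preserved under this change of law. \qed

\end{document}
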